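# A Short Proof of Optimal Inexact Second-Order Acceleration for Distributed Stochastic Optimization under Statistical Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolov et al. [1] showed that a convex stochastic problem with $N$ samples on $m$ workers can be solved to statistical accuracy in $\widetilde O(\max\{N^{1/7},m^{1/4}\})$ communication rounds, with two gradient aggregations and one cubic Newton step on the server per iteration. Their proof rests on the convergence theorem for the AINE method and on a concentration theorem for uniformly stable algorithms. We give a self-contained proof that needs neither. We fix the acceleration weights by an explicit formula and take only a fraction of the update when the Newton step is long. The optimal rate then follows from one induction, without epochs, counting of iterations, or growth estimates for adaptive weights. The statistical error is bounded using Maclaurin's inequality. All constants are explicit.

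## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ \{\mathbf F(x):=\mathbb E_\xi f(x,\xi)\}\tag{1}$$
with a minimizer $x^*$. Each function $f(\cdot,\xi)$ is convex and $L_0$-Lipschitz, and its Hessian is $L$-Lipschitz, where $L_0,L>0$. There are $N=mn$ independent samples, and each of $m$ nodes stores $n$ of them. Node 1 is the server. In one communication round it broadcasts a point and collects the local gradients at that point. We write $B(x,r)$ for a closed Euclidean ball.

**Sample average approximation.** Let $f_k$ be the average loss on node $k$, and let $x_F^*$ minimize
$$F(x):=\frac1m\sum_{k=1}^m f_k(x)+\frac\mu2\|x-w_0\|^2 .\tag{2}$$
As in [1], a radius $R>0$ with $x^*,x_F^*\in B(w_0,R)$ is given. For every $x$,
$$\mathbf F(x)-\mathbf F(x^*)\le L_0\|x-x_F^*\|+\big(\mathbf F(x_F^*)-\mathbf F(x^*)\big).\tag{3}$$
The two terms are the optimization error and the statistical error.

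**Statistical similarity.** The server can form $H(x)=\nabla^2f_1(x)+\mu I$ without communication. With high probability,
$$\|H(x)-\nabla^2F(x)\|\le\beta\tag{4}$$
holds on $B(w_0,4R)$ with $\beta=\widetilde O(\sqrt{LL_0d/n})$. We prove this and check that the iterates stay in that ball.

**Distributed acceleration with inexact Hessians.** The main result of [1] concerns iterations that use two rounds, one matrix $H(z)$ and one cubic subproblem. It has two parts. First, problem (2) is solved to accuracy $\varepsilon$ in
$$O\left(\Big(\frac{LR}{\mu}\Big)^{2/7}+\Big(1+\sqrt{\frac\beta\mu}\Big)\log\frac{\mu R^2}{\varepsilon}\right)\tag{5}$$
rounds. Second, the output $\hat x_T$ after $T$ rounds satisfies, with high probability,
$$\mathbf F(\hat x_T)-\mathbf F(x^*)\le\widetilde O\left(\exp\Big(-\min\Big\{\frac T{N^{1/7}},\frac T{m^{1/4}}\Big\}\Big)+\frac1{\sqrt N}\right).\tag{6}$$
Here logarithms and the parameters $L_0,L,R,d$ are suppressed, also in the exponent.

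We prove both parts. Our method has the same inputs, subproblem and messages as the one in [1]. It differs only in the scalar coefficients of the updates. Table 1 compares the analyses of the acceleration step.

*Table 1. Proofs of the rate $t^{-7/2}$ by damped acceleration.*

| Proof | Covers $\beta>0$ | Weights | Work after the one-step inequality |
|---|---|---|---|
| [2, Theorem 3.1], used in [1] | yes | depend on the run; a guess is reset in epochs | count three classes of steps in each epoch, then sum over epochs |
| [9, Lemma 2.2] | no | depend on the run and the horizon; defined implicitly | count the damped steps, then bound the growth of the weights |
| Theorem 1 below | yes | explicit, independent of the horizon | close the induction in two cases |

### 1.1. Related works

**Optimal second-order methods.** Our potential function and the relative error condition for the Newton step come from Monteiro and Svaiter [5]. Kovalev and Gasnikov [7] removed the line search of [5] by fixing the weights in advance, at the price of an inner loop. Carmon et al. [6] removed it by damping, at the price of weights that depend on the run. We use their damping factor, and inequality (12) below is a form of their Proposition 1.

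Chen et al. [2] combined damping with the epochs of Adil et al. [8] to handle inexact Hessians. This is the accelerated inexact Newton extragradient (AINE) method. The shortest earlier analysis known to us is that of Dorn [9], for $\beta=0$. There, as here, a damped step releases a fraction of order $1/t$ of the initial potential. Dorn uses this to count the damped steps. We spend it in the same iteration, which lets the weights keep a prescribed schedule.

**Distributed optimization under similarity.** The reduction of (1) to (2), the use of the server Hessian and the restart scheme follow Agafonov et al. [3]. The covering argument for (4) is standard; see Zhang and Xiao [11]. Gradient sliding [10] needs only $O((1+\sqrt{\beta/\mu})\log\frac1\varepsilon)$ rounds, but its server runs an inner method on a proximal problem for $f_1$ at every iteration. It therefore does not give (5) with one Newton step per iteration. Remark 1 shows that our proof also yields this round bound.

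**Statistical error.** In [1] the statistical error is taken from Feldman and Vondrák [4]. Sharper bounds are the subject of [14, 15], and we claim no new rate. For the first moment, our argument is the replace-one argument of [12, 13]. We learned the passage to Bregman divergences from [16]. Computing moments of a risk through held-out samples is familiar from scenario optimization [17].

### 1.2. Our contribution

**Distributed finite-sum optimization.** We show that damping is compatible with weights fixed in advance. This gives the optimal convex rate by a direct induction (Theorem 1), and restarts give (5) (Corollary 1).

**Distributed stochastic optimization.** We prove the two statistical estimates from textbook inequalities (Lemmas 1 and 2) and obtain (6) with explicit constants (Theorem 2).

## 2. Acceleration with Fixed Weights under Statistical Similarity

In this section $F$ is any convex function with an $L$-Lipschitz Hessian and a minimizer $x_F^*$, and $H(x)$ is any symmetric matrix.

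At a point $z$ we take the cubic step used in [1, 2]:
$$s\in\arg\min_u\Big\{\langle\nabla F(z),u\rangle+\tfrac12\langle(H(z)+2\beta I)u,u\rangle+\tfrac L3\|u\|^3\Big\},\qquad\lambda=2\beta+L\|s\|.\tag{7}$$
Its optimality condition is $\nabla F(z)+H(z)s+\lambda s=0$. If $\lambda=0$, then $\nabla F(z)=0$ and we stop at a minimizer, so assume $\lambda>0$.

Put $g=\nabla F(z+s)$. If (4) holds at $z$, Taylor's formula gives
$$\|g+\lambda s\|=\|g-\nabla F(z)-H(z)s\|\le\beta\|s\|+\tfrac L2\|s\|^2=\tfrac\lambda2\|s\|.$$
Squaring and dividing by $2\lambda$, we get
$$\langle g,s\rangle+\frac{\|g\|^2}{2\lambda}\le-\frac38\lambda\|s\|^2.\tag{8}$$

The schedule is $A_0=0$ and, for $j\ge1$,
$$\theta_j=\frac4{j+3},\qquad\ell_j=2\beta+2LR\,\theta_j^{3/2},\qquad A_j=\frac1{\ell_j\theta_j^2}.$$
It satisfies
$$(1-\theta_j)A_j\le A_{j-1}.\tag{9}$$
For $j=1$ both sides vanish. For $j\ge2$, Bernoulli's inequality gives $1-\theta_j\le(1-\theta_j/4)^4=(\theta_j/\theta_{j-1})^4$, and $A_j\theta_j^4=(2\beta\theta_j^{-2}+2LR\theta_j^{-1/2})^{-1}$ decreases in $j$.

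> **Algorithm 1.** Damped acceleration with fixed weights
>
> **Require:** $x_0$ and $R\ge\|x_0-x_F^*\|$. Set $v_0=x_0$.
>
> For $j=1,2,\dots$:
>
> 1. Set $z=(1-\theta_j)x_{j-1}+\theta_jv_{j-1}$.
> 2. Compute $(s,\lambda)$ by (7). Set $y=z+s$ and $\gamma=\min\{1,\ell_j/\lambda\}$.
> 3. Set $x_j=x_{j-1}+\gamma(y-x_{j-1})$ and $v_j=v_{j-1}-\gamma\theta_jA_j\nabla F(y)$.

For problem (2), one round provides $\nabla F(z)$ and a second provides $\nabla F(y)$. The server does everything else, and no matrix is transmitted.

**Theorem 1.** *Let $\|x_0-x_F^*\|\le R$, and let (4) hold on $B=B(x_F^*,3R)$. Then for every $t\ge1$,*
$$F(x_t)-F(x_F^*)\le\frac{R^2}{2A_t}=\frac{16\,\beta R^2}{(t+3)^2}+\frac{128\,LR^3}{(t+3)^{7/2}}.$$

*Proof.* Let $\Delta(x)=F(x)-F(x_F^*)$ and $D_j=\frac12\|v_j-x_F^*\|^2$. We show by induction that
$$A_j\Delta(x_j)+D_j\le R^2/2\qquad\text{and}\qquad x_j\in B.\tag{10}$$
This holds for $j=0$. Fix $j\ge1$. Write $x,v$ for $x_{j-1},v_{j-1}$ and $\theta,\ell,A$ for $\theta_j,\ell_j,A_j$. By the induction hypothesis, $x\in B$ and $\|v-x_F^*\|\le R$. Hence $z\in B$, and (8) holds for $g=\nabla F(y)$. The hypothesis and (9) also give
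$$P:=(1-\theta)A\Delta(x)+D_{j-1}\le R^2/2.\tag{11}$$

By convexity,
$$\Delta(y)-(1-\theta)\Delta(x)\le\langle g,\,y-(1-\theta)x-\theta x_F^*\rangle=\langle g,s\rangle+\theta\langle g,v-x_F^*\rangle.$$
Expanding $D_j$ and using $\gamma\theta^2A=\gamma/\ell\le1/\lambda$, we have
$$D_j-D_{j-1}\le\gamma A\Big(\frac{\|g\|^2}{2\lambda}-\theta\langle g,v-x_F^*\rangle\Big).$$
Multiply the first inequality by $\gamma A$, add the second, and apply (8):
$$\gamma A\Delta(y)+D_j+G\le\gamma(1-\theta)A\Delta(x)+D_{j-1},\qquad G:=\tfrac38\gamma\lambda A\|s\|^2.\tag{12}$$

*Case $\gamma=1$.* Here $x_j=y$, so (12) gives $A\Delta(x_j)+D_j\le P$.

*Case $\gamma<1$.* Here $\gamma\lambda=\ell$ and $\|s\|>2R\theta^{3/2}$. Also $G\le P$ by (12). Therefore
$$\frac32\theta R^2<\frac{3\|s\|^2}{8\theta^2}=G\le\frac{R^2}2.\tag{13}$$
Thus $\theta<1/3$, and (11) gives $A\Delta(x)\le\frac34R^2$. It follows that $G\ge\theta A\Delta(x)$. Since $\Delta(x_j)\le(1-\gamma)\Delta(x)+\gamma\Delta(y)$, inequality (12) yields
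$$A\Delta(x_j)+D_j\le A\Delta(x)+D_{j-1}-G\le P.$$

This proves the first claim in (10). In both cases $\|s\|\le2\theta R$, by $\lambda\le\ell$ in the first and by (13) in the second. So $v+s/\theta\in B$. By convexity of $B$, the point $y=(1-\theta)x+\theta(v+s/\theta)$ lies in $B$, and so does $x_j$. ∎

The second case explains the exponent $7/2$. A damped step may miss progress of order $\theta R^2$, but it gains a term of order $\|s\|^2/\theta^2$. These balance at $\|s\|\asymp R\theta^{3/2}$, which determines $\ell_j$ and hence $A_j$.

### 2.1. Restarts under strong convexity

Now let $F$ be $\mu$-strongly convex.

> **Algorithm 2.** Restarted method
>
> **Require:** $w_0$ and $R\ge\|w_0-x_F^*\|$. Set $R_i=2^{-i}R$.
>
> For $i=1,2,\dots$, run Algorithm 1 from $w_{i-1}$ with radius $R_{i-1}$ for
> $$t_i=\Big\lceil16\max\big\{\sqrt{\beta/\mu},\ (LR_{i-1}/\mu)^{2/7}\big\}\Big\rceil$$
> iterations, and call the last iterate $w_i$.

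For a budget of $T$ rounds, define
$$\tau=1+16\max\big\{\sqrt{\beta/\mu},\ (LR/\mu)^{2/7}\big\},\qquad\hat x_T=w_{\lfloor T/(2\tau)\rfloor}.$$

**Corollary 1.** *Let (4) hold on $B(x_F^*,3R)$. Then for all $i\ge1$,*
$$\|w_i-x_F^*\|\le2^{-i}R,\qquad F(w_i)-F(x_F^*)\le\frac{\mu R^2}2\,4^{-i}.$$
*The point $\hat x_T$ is computed within $T$ rounds, and*
$$\|\hat x_T-x_F^*\|\le2R\cdot2^{-T/(2\tau)}.\tag{14}$$
*Any accuracy $\varepsilon\le\mu R^2/2$ is reached within the number of rounds (5).*

*Proof.* Suppose $\|w_{i-1}-x_F^*\|\le R_{i-1}$. Theorem 1 and the choice of $t_i$ give
$$\frac\mu2\|w_i-x_F^*\|^2\le F(w_i)-F(x_F^*)\le\Big(\frac1{16}+\frac1{128}\Big)\mu R_{i-1}^2\le\frac\mu2R_i^2.$$
The first two bounds follow by induction. A stage costs $2t_i\le2\tau$ rounds, which gives (14). Finally, the first $S$ stages cost at most
$$2S\big(1+16\sqrt{\beta/\mu}\big)+\frac{32}{1-2^{-2/7}}\Big(\frac{LR}\mu\Big)^{2/7}$$
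rounds, and $S=\lceil\log_4(\mu R^2/\varepsilon)\rceil$ suffices. ∎

**Remark 1.** For problem (2), suppose that (4) holds on all of $\mathbb R^d$ with $\beta>0$, and that the server's work is unrestricted. Put $F_1=f_1+\frac\mu2\|\cdot-w_0\|^2$ and replace (7) by
$$s=\arg\min_u\big\{F_1(z+u)+\langle\nabla(F-F_1)(z),u\rangle+\beta\|u\|^2\big\},\qquad\lambda=2\beta.$$
Then $g+\lambda s=\nabla(F-F_1)(z+s)-\nabla(F-F_1)(z)$ has norm at most $\beta\|s\|$, so (8) still holds. With $L=0$ in the schedules, only the case $\gamma=1$ occurs and the ball $B$ is not needed. The first term of (5) disappears, which recovers the round bound of [10] for exact local solves.

## 3. Application to the Stochastic Problem

We use three textbook facts.

* **Maclaurin's inequality** [18, Theorem 52]. If $a_1,\dots,a_N\ge0$ and $1\le p\le N$, then $\binom Np^{-1}\sum_{|I|=p}\prod_{i\in I}a_i\le\big(\frac1N\sum_ia_i\big)^p$.
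* **Bounded differences** [19]. If a function $\phi$ of independent variables changes by at most $b_i$ when the $i$-th variable changes, then $\mathbb P(\phi-\mathbb E\phi>t)\le\exp(-2t^2/\sum_ib_i^2)$ for $t\ge0$.
* **Nets** [20, Sections 4.2 and 4.4]. A ball or sphere of radius $r$ in $\mathbb R^d$ has a $\rho$-net with at most $(1+2r/\rho)^d$ points. For a symmetric matrix $W$, we have $\|W\|\le2\max_u|\langle Wu,u\rangle|$, where $u$ ranges over any $\frac14$-net of the unit sphere.

List the samples as $\xi_1,\dots,\xi_N$ and fix $\delta\in(0,1)$.

**Lemma 1** (statistical error). *Let $p=\lceil\ln(1/\delta)\rceil$. With probability at least $1-\delta$,*
$$X:=\mathbf F(x_F^*)-\mathbf F(x^*)\le eK,\qquad K:=\frac{\mu R^2}2+\frac{7pL_0^2}{\mu N}.$$

*Proof.* Optimality in (2) gives $\|x_F^*-w_0\|\le L_0/\mu$. Hence always $X\le L_0R+L_0^2/\mu\le\mu R^2/2+3L_0^2/(2\mu)$, and we may assume $p\le N$. By Markov's inequality, it suffices to prove $\mathbb EX^p\le K^p$.

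Define
$$h(x,\xi)=f(x,\xi)-f(x^*,\xi)-\langle\nabla f(x^*,\xi),x-x^*\rangle.$$
This function is nonnegative and $2L_0$-Lipschitz in $x$. Since $\mathbb E_\xi\nabla f(x^*,\xi)=\nabla\mathbf F(x^*)=0$, we have $\mathbb E_\xi h(x,\xi)=\mathbf F(x)-\mathbf F(x^*)$.

Replace $\xi_1,\dots,\xi_p$ in (2) by independent copies, and let $x'$ be the new minimizer. The gradient of the objective changes by at most $2pL_0/N$, so $\mu\|x'-x_F^*\|\le\|\nabla F(x')\|\le2pL_0/N$. Consequently,
$$h(x',\xi_i)\le a_i:=h(x_F^*,\xi_i)+\frac{4pL_0^2}{\mu N}.$$
The point $x'$ has the law of $x_F^*$ and is independent of $\xi_1,\dots,\xi_p$. The variables $a_1,\dots,a_N$ are exchangeable, so all products of $p$ of them with distinct indices have the same mean. Maclaurin's inequality therefore gives
$$\mathbb EX^p=\mathbb E\prod_{i=1}^ph(x',\xi_i)\le\mathbb E\prod_{i=1}^pa_i\le\mathbb E\Big(\frac1N\sum_{i=1}^Na_i\Big)^p.\tag{15}$$

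To bound this average, put $\bar g=\frac1N\sum_i\nabla f(x^*,\xi_i)$. From $F(x_F^*)+\frac\mu2\|x_F^*-x^*\|^2\le F(x^*)$ we obtain
$$\frac1N\sum_{i=1}^Nh(x_F^*,\xi_i)\le\frac{\mu R^2}2-\frac\mu2\|x_F^*-x^*\|^2-\langle\bar g,x_F^*-x^*\rangle\le\frac{\mu R^2}2+\frac{\|\bar g\|^2}{2\mu}.\tag{16}$$
The summands of $\bar g$ are independent and centered, so $\mathbb E\|\bar g\|\le L_0/\sqrt N$. Bounded differences with $b_i=2L_0/N$, together with $(1+\sqrt{2t})^2\le2(1+2t)$, give
$$\mathbb P\Big(\tfrac12\|\bar g\|^2>(1+2t)\frac{L_0^2}N\Big)\le e^{-t},\qquad t\ge0.$$
A standard exponential variable has $L^p$-norm $(p!)^{1/p}\le p$. So $\frac12\|\bar g\|^2$ has $L^p$-norm at most $3pL_0^2/N$. Now (15), (16) and Minkowski's inequality give $(\mathbb EX^p)^{1/p}\le K$. ∎

From here on, set
$$\kappa=\frac{LR^2}{L_0},\qquad\Lambda=d\ln\big(9+72\sqrt{\kappa n}\big)+\ln\frac2\delta,\qquad\beta=4\sqrt{\frac{LL_0\Lambda}n}.\tag{17}$$

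**Lemma 2** (similarity). *With probability at least $1-\delta$, inequality (4) holds for all $x\in B(w_0,4R)$.*

*Proof.* For a unit vector $u$, let $q=\langle\nabla^2f(x,\xi)u,u\rangle\ge0$. The derivative of $t\mapsto f(x+tu,\xi)$ lies in $[-L_0,L_0]$, and its second derivative is at least $q-L|t|$. Integrating over $|t|\le q/L$ gives $q^2/L\le2L_0$. Thus $0\le q\le\sqrt{2LL_0}$.

Write $W(x)=H(x)-\nabla^2F(x)=\sum_ic_i\nabla^2f(x,\xi_i)$, where $c_i=\frac1n-\frac1N$ for the server's samples and $c_i=-\frac1N$ for the others. Then $\sum_ic_i=0$ and $\sum_ic_i^2\le1/n$. For fixed $x$ and $u$, bounded differences give
$$\mathbb P\big(|\langle W(x)u,u\rangle|>\beta/4\big)\le2\exp\Big(-\frac{n\beta^2}{16LL_0}\Big)=2e^{-\Lambda}.$$
Let $x$ range over a $\rho$-net of $B(w_0,4R)$ with $\rho=\sqrt{L_0/(Ln)}$, and let $u$ range over a $\frac14$-net of the unit sphere. The nets can be chosen with at most $(9+72\sqrt{\kappa n})^d$ pairs $(x,u)$. By a union bound, with probability at least $1-\delta$ we have $\|W(x)\|\le\beta/2$ at every net point. Since $W$ is $2L$-Lipschitz and $2L\rho\le\beta/2$, the claim follows. ∎

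**Theorem 2.** *Let $N\ge3$ and $\mu=\frac{L_0\ln N}{R\sqrt N}$. Apply Algorithm 2 to (2) with $\beta$ from (17). With probability at least $1-2\delta$, for all $T\ge0$,*
$$\mathbf F(\hat x_T)-\mathbf F(x^*)\le2L_0R\cdot2^{-T/(2\tau)}+\frac{21L_0R}{\sqrt N}\ln\frac N\delta,$$
*where*
$$\tau\le1+\max\big\{16\,\kappa^{2/7}N^{1/7},\ 32\,(\kappa\Lambda m)^{1/4}\big\}.$$

*Proof.* We work on the intersection of the events of Lemmas 1 and 2. Since $B(x_F^*,3R)\subset B(w_0,4R)$, Corollary 1 applies, and (14) bounds the first term of (3). Lemma 1 bounds the second term, because $\ln N\ge1$, $p\le\ln(N/\delta)$ and $7.5e<21$. The estimate for $\tau$ follows from $LR/\mu\le\kappa\sqrt N$ and $\beta/\mu\le4\sqrt{\kappa\Lambda m}$. ∎

This is (6). The optimization term is at most $2L_0R/\sqrt N$ after
$$T=\lceil\tau\log_2N\rceil=\widetilde O\big(\max\{N^{1/7},m^{1/4}\}\big)$$
rounds. In particular, $m=N^{4/7}$ workers need $\widetilde O(N^{1/7})$ rounds.

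The same rate holds in expectation if we take $\delta=N^{-1/2}$ and project $\hat x_T$ onto $B(w_0,R)$. The projection does not increase the distance to $x_F^*$, and it keeps the error at most $2L_0R$ on the exceptional event.

## 4. Conclusion

We have reproved the finite-sum and population guarantees of [1] under the same assumptions and with the same cost per iteration. The optimization part reduces to one observation: a Newton step long enough to require damping also pays for the progress that damping loses. The statistical part reduces to the moment comparison (15) and a covering argument.
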